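\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Positive Characteristic Sets and Undecidable Equivalence for Non-Erasing Reversal Pattern Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive characteristic set is a finite set of words of a language that allows a learner to single out this language within a given class. Holte, Mousawi, and Zilles conjectured that non-erasing pattern languages under the reversal relation have such sets of linear size. We show that the answer depends on the alphabet. With at least nine letters, the conjecture holds and equivalence is decidable in polynomial time. With two letters, equivalence is undecidable, the length of the words in characteristic sets has no computable bound, and the number of words in positive characteristic sets has no polynomial bound.
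\end{abstract}

\section{Introduction}

Pattern languages~\cite{Ang} describe sets of strings in which certain segments recur. In applications such as the analysis of biological sequences, a segment may recur in reverse. This was one motivation for the relational patterns of Geilke and Zilles~\cite{GZ}.

We write $\bar y$ for an occurrence of the variable $y$ whose value is to be reversed. For example, $x\,y\,a\,\bar y$ generates the words $v\,w\,a\,\bar w$, where $v,w$ are non-empty and $\bar w$ is the reverse of $w$. Without reversal, non-erasing patterns over two or more letters are equivalent only if they agree up to renaming of variables~\cite{Ang}. With reversal, this fails. The patterns $x_1yx_2yx_3$ and $x_1yx_2\bar yx_3$ are equivalent, since the value of $y$ can always be cut down to one letter.

Holte et al.~\cite{HMZ} asked whether inequivalent reversal patterns can be told apart by a few short words. They showed that, over two letters, replacing variables with words of length at most three is not enough. They nevertheless conjectured that small distinguishing sets exist. Mousawi and Zilles~\cite{MZ} phrase this conjecture as the existence of linear-size positive characteristic sets. They prove that finite such sets exist, and record that even polynomial size is open. Their negative results concern erasing patterns~\cite{MZ,MZ2}. Jansen et al.~\cite{JNPWW} proved that \emph{inclusion} of non-erasing reversal pattern languages is undecidable, and conjectured that \emph{equivalence} is decidable. Non-erasing equivalence is known to become undecidable when regular constraints and length constraints are both added to patterns~\cite{NW}.

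Our contributions are the following.

(a) The conjecture of Holte et al.\ holds for every alphabet with at least nine letters. A pattern with $v$ variables has a positive characteristic set of at most $2v+1$ words, obtained by replacing variables with words of length at most two. Equivalence has a syntactic characterization that can be tested in polynomial time.

(b) Over two letters, equivalence is undecidable. This refutes the conjecture of Jansen et al.\ for reversal. In particular, no computable bound on the length of substituted words suffices to distinguish patterns.

(c) Over two letters, the conjecture of Holte et al.\ fails even if one counts only the number of words and ignores their length. Patterns of length $n$ can require $2^{n^{\Omega(1)}}$ positive examples.

Our results do not cover alphabets with three to eight letters.

Describing invalid computations by finitely many patterns is a technique from work on the inclusion problem~\cite{JSSY,FR,BF}. Exploiting the different ways in which a pattern generates one word is central to~\cite{Rei,MZ2}. The new difficulty in (b) is that equivalent patterns can differ only in which occurrences are reversed. A single pattern must therefore both generate a computation and check it.

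\section{Notation and Preliminary Results}

Throughout, $\Sigma$ is a finite alphabet with at least two letters. A \emph{factor} is a contiguous substring.

\subsection{Positive Characteristic Sets}

We omit the labels of examples, since they are determined by the language.

\begin{definition}[\cite{Hig,MZ}]
A family of \emph{characteristic sets} for languages $(L_i)_i$ consists of finite sets $C_i\subseteq\Sigma^*$ such that $C_i\cup C_j$ meets the symmetric difference of $L_i$ and $L_j$ whenever $L_i\ne L_j$. The sets are \emph{positive} if $C_i\subseteq L_i$ for all $i$.
\end{definition}

\subsection{Reversal Pattern Languages}

Let $X$ be an infinite set of variables and $\bar X=\{\bar x\mid x\in X\}$. A \emph{pattern} is a non-empty string over $\Sigma\cup X\cup\bar X$. Reversal is given by $\overline{s_1\cdots s_n}=\bar s_n\cdots\bar s_1$, where $\bar{\bar x}=x$ and $\bar\sigma=\sigma$ for $\sigma\in\Sigma$. An \emph{occurrence} of $x$ is a position carrying $x$ or $\bar x$, and the presence or absence of the bar is its \emph{sign}. A variable is \emph{rarer} than another if it has fewer occurrences. The \emph{skeleton} of a pattern is obtained by deleting all bars.

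A \emph{substitution} is a morphism $h$ that fixes terminals and satisfies $h(x)\in\Sigma^+$ and $h(\bar x)=\overline{h(x)}$. It is an \emph{$\ell_2$-substitution} if $|h(x)|\le2$ for all $x$. The word $w=h(p)$ is an \emph{instance} of $p$, and $L(p)$ is the set of all instances. We call $h$ a \emph{parse} of $w$ by $p$. A parse cuts $w$ into intervals, one for each position of $p$, and we say that the position \emph{covers} its interval.

In~\cite{MZ}, every variable occurs once, and a graph without odd cycles specifies which pairs of variables take mutually reverse values. Use one variable for each connected component, and the two signs for its two sides. This gives exactly the patterns in which every repeated variable occurs with both signs. We call these patterns \emph{relational}; their languages form the class $\mathcal L_{rev}$. Our positive result holds for all patterns. Our negative results transfer to relational patterns because $p\bar p$ is always relational and
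\begin{equation}\label{eq:mirror}
L(p\bar p)=\{w\bar w\mid w\in L(p)\}.
\end{equation}

The first lemma is Angluin's argument~\cite{Ang}; see also~\cite[Lemma 1]{JNPWW}. Fix letters $a\ne b$. Let $S_p$ consist of the instances of $p$ in which at most one variable is replaced by $b$ and all others by $a$.

\begin{lemma}\label{lem:skeleton}
If $S_p\subseteq L(q)$ and $S_q\subseteq L(p)$, then $p$ and $q$ have the same skeleton, up to renaming of variables.
\end{lemma}
\begin{proof}
The premises give $|p|=|q|$, so in the parses involved every position covers one letter. A position of $p$ is a terminal exactly if its letter is the same in all words of $S_p$. Two positions carry the same skeleton symbol exactly if their letters agree in each word of $S_p$. Thus every terminal and every repetition in the skeleton of $q$ is also present in that of $p$, and conversely.
\end{proof}

\begin{lemma}\label{lem:shrink}
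Let $p,q$ have the same skeleton and let $h(p)=g(q)$. If the two parses cut this word differently, then some position covers under $g$ a proper subinterval of its interval under $h$.
\end{lemma}
\begin{proof}
If some position ends earlier under $g$, take the first such position. Otherwise some position begins later under $g$; take the last such position.
\end{proof}

\section{Alphabets of Size at Least Nine}

\begin{theorem}\label{thm:large}
Let $|\Sigma|\ge9$. The languages $L(p)$ have positive characteristic sets $C_p$ such that, if $p$ has $v$ variables, then $C_p$ consists of at most $2v+1$ words, all generated by $\ell_2$-substitutions. These sets can be computed in polynomial time, and equivalence of patterns can be decided in polynomial time.
\end{theorem}

The signs of a variable do not matter when its value is one letter. We therefore study when a variable can hand its other letters to its neighbours. Fix a pattern $p$.

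To \emph{direct} a variable $r$ is to choose left or right for each of its occurrences. The occurrence \emph{points at} the adjacent position on that side and is an \emph{input} of that position. Reading a factor to the left means taking its reversal. If an occurrence of $r$ points at an occurrence of a variable $s$, then $s$ is a \emph{target} of $r$. The two symbols, read in the direction of pointing, form a \emph{link}, which is one of $rs$, $\bar rs$, $r\bar s$, $\bar r\bar s$.

\begin{definition}
A directed variable $r$ is \emph{jammed} if at least one of the following holds.
\begin{itemize}
\item[(J1)] An occurrence of $r$ points off the pattern, at a terminal, or at an occurrence of $r$.
\item[(J2)] Two occurrences of the same target have different numbers of inputs.
\item[(J3)] Two links differ only in the sign of $r$.
\end{itemize}
If $r$ is not jammed, each target $s$ has at most one link ending in $s$ and at most one ending in $\bar s$. We call $s$ a \emph{relay} of $r$ if it has both and each of its occurrences has exactly one input. Each occurrence of a relay is given the direction of its input.
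\end{definition}

Thus a relay, read in its direction, appears with both signs. A \emph{chain} from $r_0$ is a sequence $r_0,\dots,r_m$, with $m\ge0$, in which each variable after the first is a relay of its predecessor. Every occurrence of $r_j$ ends a \emph{run}: a sequence of adjacent occurrences of $r_0,\dots,r_j$, each pointing at the next.

\begin{lemma}\label{lem:chain}
The variables of a chain $r_0,\dots,r_m$ are distinct, and their numbers of occurrences are non-increasing. If $r_m$ satisfies neither (J1) nor (J2), this remains true after appending any target $r_{m+1}$ of $r_m$, and every occurrence of $r_{m+1}$ ends a run.
\end{lemma}
\begin{proof}
Every occurrence of $r_{l+1}$ has an input from $r_l$, and distinct occurrences have distinct inputs. This proves everything except distinctness. Suppose $r_i=r_j$ with $i<j$. For $i\le l<j$, pointing is then a bijection from the occurrences of $r_l$ to those of $r_{l+1}\ne r_l$. It forms disjoint pairs of neighbours, so it preserves order. The composition of these bijections is therefore the identity. But it moves every occurrence by $j-i$ positions.
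\end{proof}

A directed variable $r$ is \emph{clear} if no chain from $r$ ends in a jammed variable. Its \emph{descendants} are the targets of the variables on these chains. By Lemma~\ref{lem:chain}, a clear variable is not its own descendant.

\begin{lemma}\label{lem:absorb}
Let $r$ be clear, $h$ a substitution, and $v\in\Sigma^+$. In $h(p)$, insert $v$ beside each unbarred and $\bar v$ beside each barred occurrence of $r$, on the side to which it points. The new word has a parse by $p$ in which all positions, except occurrences of descendants of $r$, cover the same letters as before.
\end{lemma}
\begin{proof}
We use induction on the maximal length of a chain from $r$. Since the occurrences of $r$ stay in place, we may perform the insertions for one target $s$ at a time. If $s$ is not a relay, all its occurrences have the same links, and we extend its value at one or both ends.

Suppose $s$ is a relay whose two links differ in both signs. Give $s$ the value $v$ or $\bar v$, so that it covers exactly the inserted words. Its old value now appears as an insertion on the side to which $s$ points. Since $s$ is clear, the induction hypothesis applies.

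Otherwise $r$ has the same sign in both links. Read in the direction of pointing, the inserted word is then the same at all occurrences of $s$. Insert it one letter at a time, last letter first. A letter is its own reverse, so the preceding argument applies to each insertion.
\end{proof}

Let $y^+$ be the variable $y$ with unbarred occurrences directed to the right and barred ones to the left. Let $y^-$ have the opposite directions.

\begin{definition}
A variable $y$ is \emph{reducible} in $p$ if one of $y^+,y^-$ is clear and has only targets that are rarer than $y$.
\end{definition}

A chain is determined by any of its full runs, so there are at most $|p|^2$ chains from each of $y^+,y^-$. Hence reducibility can be tested in polynomial time.

\begin{lemma}\label{lem:reduce}
Every word of $L(p)$ has a parse by $p$ that maps all reducible variables to single letters.
\end{lemma}
\begin{proof}
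Treat the reducible variables in non-increasing order of their numbers of occurrences. If $y^+$ witnesses reducibility, keep the first letter of the value of $y$ and regard the rest as an insertion in Lemma~\ref{lem:absorb}. For $y^-$, keep the last letter. Apart from $y$, only rarer variables change.
\end{proof}

For the converse we count letters. A letter is \emph{private} to $t$ under $h$ if it occurs once in $h(t)$ and in the value of no other variable. It may occur as a terminal.

\begin{lemma}\label{lem:count}
Let $h(t)=cd$ with $c,d$ private. Let $q$ have the skeleton of $p$, and suppose $g(q)=h(p)$ and $g(t)\in\{c,d\}$.
\begin{enumerate}
\item Under $g$, each occurrence of $t$ covers a letter of its own interval under $h$.
\item Suppose the occurrences of $t$ have pairwise distinct adjacent partners, all of which are occurrences of one variable $r\ne t$. Then in $p$, read towards its partner, $t$ always has the same sign.
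\end{enumerate}
\end{lemma}
\begin{proof}
Say $g(t)=c$. The occurrences of $t$ and the terminals $c$ together are as numerous as the copies of $c$ in $h(p)$. So the $i$th of these positions covers the $i$th copy in both parses. This proves Statement 1.

Suppose Statement 2 fails. At some occurrence of $t$, the letter $d$ faces the partner, so $g(r)$ contains $d$. The same count, applied to the partners and the terminals $d$, shows that each partner covers the $d$ of its own occurrence of $t$. This is impossible at an occurrence where $c$ faces the partner.
\end{proof}

The next lemma is the only place where nine letters are needed. It is proved in the appendix.

\begin{lemma}\label{lem:test}
Let $|\Sigma|\ge9$ and let $y$ be a variable of $p$. One can compute in polynomial time an $\ell_2$-substitution $h_y$, with $h_y(y)$ consisting of two private letters, such that the following holds. Let $q$ have the skeleton of $p$, and let $g$ be a parse of $h_y(p)$ by $q$ that cuts this word differently from $h_y$.
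\begin{enumerate}
\item The word $g(y)$ is one of the two letters of $h_y(y)$.
\item Suppose that, in $p$, each of $y^+,y^-$ is jammed or has only targets rarer than $y$. Suppose also that $p$ and $q$ have the same signs on all variables rarer than $y$. Then $y$ is reducible in $p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $C_p=S_p\cup\{h_y(p)\mid y\text{ occurs in }p\}$. For patterns with the same skeleton, call a variable \emph{disputed} if its signs in the two patterns agree at some occurrence and disagree at another. We show that the following are equivalent, which proves the theorem.
\begin{enumerate}
\item[(i)] $L(p)=L(q)$.
\item[(ii)] $C_p\subseteq L(q)$ and $C_q\subseteq L(p)$.
\item[(iii)] After renaming, $p$ and $q$ have the same skeleton, and every disputed variable is reducible in both.
\end{enumerate}
Flipping all signs of a variable preserves the language. We may thus assume that undisputed variables have the same signs in both patterns. Then (iii) implies (i) by Lemma~\ref{lem:reduce}, and (i) clearly implies (ii).

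Assume (ii). The skeletons agree by Lemma~\ref{lem:skeleton}. If $y$ is disputed, every parse of $h_y(p)$ by $q$ cuts it differently from $h_y$, since $h_y(y)$ is not a palindrome. The same holds with $p$ and $q$ exchanged.

Let $y$ be disputed, and suppose that, in $p$, one of $y^+,y^-$ is not jammed and has a target $r$ with as many occurrences as $y$. Pointing gives the occurrences of $y$ distinct partners among those of $r$. Read towards its partner, $y$ has constant sign in $p$, and hence appears with both signs in $q$. Now parse by $p$ the word of $C_q$ associated with $y$. Lemma~\ref{lem:test}(1) and Lemma~\ref{lem:count}(2) give a contradiction. So the first premise of Lemma~\ref{lem:test}(2) holds for every disputed variable in $p$, and by symmetry in $q$.

If (iii) fails, take a disputed variable $y$ with fewest occurrences that is not reducible in both patterns, say not in $p$. By Lemma~\ref{lem:reduce}, $h_y(p)$ has a parse $g$ by $q$ that maps all rarer disputed variables to letters. Then $g$ is also a parse by the pattern obtained from $q$ by copying the signs of these variables from $p$. Lemma~\ref{lem:test}(2) shows that $y$ is reducible in $p$, a contradiction.
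\end{proof}

\section{Binary Alphabets}

In this section, $\Sigma=\{a,b\}$.

\begin{theorem}\label{thm:undec}
Equivalence of relational patterns over $\{a,b\}$ is $\Pi^0_1$-complete. In particular, $\mathcal L_{rev}$ has no family of characteristic sets, positive or not, in which the word lengths are bounded by a computable function of the pattern length.
\end{theorem}

\begin{theorem}\label{thm:card}
For each $k\ge1$ there are $2^k$ relational patterns over $\{a,b\}$, of length polynomial in $k$, such that every family of positive characteristic sets for $\mathcal L_{rev}$ assigns at least $(2^k-1)/2$ words to one of them.
\end{theorem}

Both theorems follow from one construction. Call a word \emph{plain} if it contains neither $aa$ nor $bbb$. For $n\ge1$, put $[n]=b(ab)^n$. Cut a plain word in the middle of every $bb$. The pieces between two cuts have the form $[n]$, and we call them its \emph{units}. We use the words
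\[
\#=b[1][1][1]b,\qquad M_0=b[2][2][2]b,\qquad M=M_0ab.
\]
A word is \emph{tame} if it is plain and contains neither $\#$ nor $M$. Every plain word without three equal consecutive units is tame.

\begin{definition}
A \emph{data family} is a set $\Xi$ of patterns with a common skeleton containing a variable $y$, such that:
\begin{itemize}
\item every other variable occurs once, without a bar;
\item every occurrence of $y$ has such a variable on either side;
\item some substitution with $y\mapsto a$ maps the skeleton to a tame word $\xi^\circ$.
\end{itemize}
A word \emph{fits} $\xi\in\Xi$ if it is an instance of $\xi$ with $y\mapsto ab$. A \emph{test} is a pattern given together with a tame instance. A word \emph{passes} a set of tests if it is plain and none of its factors is an instance of a test.
\end{definition}

\begin{lemma}\label{lem:main}
Let $\Xi$ be a data family and $F$ a finite non-empty set of tests. From $\xi\in\Xi$, $\xi^\circ$, and $F$, one can compute in polynomial time a pattern $P[\xi]$ such that the following hold.
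\begin{enumerate}
\item Let $w\in L(P[\xi])$. Either $w\in L(P[\xi'])$ for all $\xi'\in\Xi$, or there is a word $Z$ that passes $F$ and fits $\xi$, such that $w\in L(P[\xi'])$ whenever $Z$ fits $\xi'$.
\item Suppose that $Z$ is tame and fits $\xi$, that $aZa$ passes $F$, and that no factor of $Z$ fits $\xi'$. Then $L(P[\xi])\not\subseteq L(P[\xi'])$.
\end{enumerate}
\end{lemma}

The pattern $P[\xi]$ will contain two \emph{obstacles}, $ytu$ and $y\bar tu$. They can prevent the value of $y$ from being shortened to its first letter, but only if the value of $t$ contains two different letters. Over a binary alphabet, one of these is the first letter of $y$. This spare letter starts a cascade that sets long words free. The cascade makes room for an obstacle whenever the value of $\xi$ does not pass $F$.

\subsection{Setting Words Free}

For a list $B=(B_1,\dots,B_k)$ of patterns, let $\langle B\rangle=f_0B_1f_1\cdots B_kf_k$. The $f_i$, called \emph{fillers}, are variables that occur nowhere else. Commas concatenate lists, substitutions act entrywise, and $\overline B=(\overline{B_k},\dots,\overline{B_1})$.

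For lists of words, write $\mathbf u\preceq\mathbf v$ if the entries of $\mathbf u$ can be placed, in order, as factors of entries of $\mathbf v$, with at least one letter between any two that lie in the same entry. This relation is transitive and compatible with concatenation. If $g(B)\preceq h(B)$, then $g$ can be defined on the fillers so that $g(\langle B\rangle)=h(\langle B\rangle)$.

A \emph{feeder} is a pattern of the form $w$, $wy$, $wyt$, or $wy\bar t$, with $w\in\Sigma^*$. If $g(y)$ and $g(t)$ are the first and second letter of $h(y)$, then $g(B)$ is a prefix of $h(B)$ for every feeder $B$.

Call $h$ \emph{critical} if $h(y)=ab$ and one of $h(yt),h(y\bar t)$ begins with $aba$ and the other with $abba$. Define $g_0(y)=a$, $g_0(t)=b$, and $h_0(y)=h_0(t)=ab$.

\begin{lemma}\label{lem:amp}
Let $\mathbf v$ be a list of non-empty plain words that do not contain $M$. One can compute in polynomial time a list $A=A(\mathbf v)$ of feeders such that:
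\begin{enumerate}
\item $(g_0(A),\mathbf v)\preceq h(A)$ for every critical $h$;
\item every entry of $h_0(A)$ begins with $a$, is plain, and does not contain $M$;
\item if every entry of $\mathbf v$ is $a$ or $ab$, then every entry of $A$ is $a$, $ab$, $y$, $yt$, or $y\bar t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By adding an $a$ at either end where needed, we may assume that each entry of $\mathbf v$ begins with $a$ and does not end in $bb$. This creates no $M$, since $M$ begins and ends with $b$. Each such word grows from $a$ by steps of the forms
\[
wa\to wab,\qquad wab\to waba,\qquad wab\to wabba.
\]

First consider only those critical $h$ for which $h(yt)$ begins with $aba$. Say that $A$ \emph{supplies} $\mathbf u$ if $(g_0(A),\mathbf u)\preceq h(A)$ for all these $h$. The list $(y\bar t)$ supplies $(a)$, because $(ab,a)\preceq(abba)$. Moreover, if $A$ supplies $g_0(B)$ and $\mathbf u\preceq h(B)$ for all these $h$, then $(A,B)$ supplies $\mathbf u$.

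This lets us perform one growth step on one entry of a supplied list. Let $B$ be a copy of the list in which that entry is replaced by $wy$, $wyt$, or $wy\bar t$, respectively, and append $B$. We can also add an entry $a$: grow an entry $a$ to $aba$ and use $(a,a)\preceq(aba)$. So we first create enough entries $a$, and then grow each into its word. The number of steps is linear in the total length of $\mathbf v$. Call the resulting list of feeders $A_1(\mathbf v)$.

Exchanging $t$ and $\bar t$ gives a list $A_2(\mathbf v)$ that serves the remaining critical substitutions. Put
\[
A(\mathbf v)=\bigl(A_1(g_0(A_2(\mathbf v)),\mathbf v),\ A_2(\mathbf v)\bigr).
\]
For substitutions of the first type, the first part supplies both $g_0(A_2(\mathbf v))$ and $\mathbf v$. For those of the second type, the first part stays in place and the second supplies $\mathbf v$. This proves Statement 1. Statement 3 is immediate from the construction.

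Every entry of $h_0(A)$ has the form $v$, $vab$, or $vba$, where $v$ is plain, begins with $a$, and does not contain $M$. In the last two forms, $v$ ends in $ab$. These words are plain. They do not contain $M$, because $M$ ends in $bbab$, and no occurrence of $bbab$ ends at one of the two added letters.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Let $T_1,\dots,T_\mu$ be the tests, written with pairwise disjoint sets of new variables. Let $W=(w_1,\dots,w_\mu)$ be the list of their tame instances. Define
\[
\alpha=(\#,\xi,\#,W,\#,\xi,\#,\dots,W,\#,\xi,\#),\qquad
\beta=(\#,T_1,\#,\dots,T_\mu,\#).
\]
In $\alpha$, there are $\mu$ copies of $\xi$, alternating with $\mu-1$ copies of $W$. Let $\alpha^\circ$ be $\alpha$ with $\xi^\circ$ in place of $\xi$. Let $E=ababba$, and let $A'$ be $A(ab,ab,ab)$ with the terminals $a$ and $b$ exchanged. Put
\begin{align*}
R_1&=(A',\,yt,\,y\bar t,\,y\bar t,\,aa),\\
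R_2&=(A(\xi^\circ,E),\,\xi,\,E,\,aa),\\
R_3&=(A(M_0a,\alpha^\circ),\,M_0y,\,\alpha,\,M,\,\beta,\,M),\\
R_4&=(A(\xi^\circ,E),\,\xi,\,E,\,bbb),\\
P[\xi]&=y\,f\ \$\ \langle R_1,\,ytu,\,\overline{R_2}\rangle\ \$\ \langle R_3,\,y\bar tu,\,\overline{R_4}\rangle.
\end{align*}
Here $t,u,f$ are variables outside $\xi$, and $\$=ab^Na$ for a sufficiently large absolute constant $N$. We call the two bracketed parts \emph{cells}. The patterns $P[\xi]$, for $\xi\in\Xi$, differ only in the signs of $y$ inside the copies of $\xi$.

\begin{proof}[Proof of Statement 1]
Let $w=h(P[\xi])$. If $w$ has a parse in which $y$ is a palindrome, it lies in all the languages. So assume that $h(y)$ is not a palindrome. We try to construct a parse $g$ in which $g(y)$ and $g(t)$ are the first and second letter of $h(y)$. The variable $f$ takes the rest of the initial $h(y)$, and the separators $\$$ stay in place. It remains to establish $\preceq$ for the two cells.

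Unless stated otherwise, we keep the values of the tests. We also keep the value of $\xi$, by letting the neighbours of $y$ in $\xi$ take the released letters. Then every entry of every $R_i$ can stay within its own old value.

\emph{Case 1. The words $h(ytu)$ and $h(y\bar tu)$ have a common factor $g(y)g(t)\sigma$ with $\sigma\in\Sigma$.} Setting $g(u)=\sigma$ completes the parse.

Outside Case 1, $h(y)$ is $ab$ or $ba$, and the first and last letters of $h(t)$ differ. Suppose $h(y)=ab$. Let $v$ be the one of $h(t),h(\bar t)$ that begins with $a$ and ends in $b$. Since $ab\bar v$ begins with $abb$, the word $v$ does not contain $abb$. So $v$ ends in $ab$, and $h$ is critical. If $h(y)=ba$, the same holds with the letters exchanged.

\emph{Case 2. Not Case 1, and $h(y)=ba$.} By Lemma~\ref{lem:amp} with the letters exchanged, $g(A',yt,y\bar t,y\bar t)\preceq h(A')$. This vacates the old values of the three entries after $A'$. One of the first two begins with $baab$ and receives the entry $aa$. Let $g(u)$ be the third letter of $h(y\bar t)$. Then the third vacated value receives $g(ytu)$, while $g(y\bar tu)$ is a prefix of its own old value.

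\emph{Case 3. Not Case 1, and $h(y)=ab$.} Let $Z=h(\xi)$. If $Z$ passes $F$, the second alternative of Statement 1 holds, since the variables of $\xi$ other than $y$ occur only within copies of $\xi$ and $\bar\xi$. So suppose $Z$ does not pass.

This time choose $g(\xi)=\xi^\circ$. As $h$ is critical, Lemma~\ref{lem:amp} moves the entries $\xi,E$ of $R_2$ and of $R_4$ into the old values of the preceding feeders. It does the same for $M_0y,\alpha$ in $R_3$. The first entry $M$ of $R_3$ then moves to $h(M_0y)=M$. In particular, all copies of $Z$ are vacated.

If $Z$ contains $aa$, move the last entry of $R_2$ into $Z$. If it contains $bbb$, do so in $R_4$ instead. The adjacent obstacle can now reach the vacated word $\bar E$.

Otherwise $Z$ contains an instance of some $T_i$. Let $g(T_i)$ be this instance, and let $g(T_j)=w_j$ for $j\ne i$. Then $g(\beta)\preceq h(\alpha)$: place $T_i$ in the $i$th copy of $Z$, and place $T_j$ in the $j$th copy of $W$ if $j<i$ and in the $(j-1)$st if $j>i$. The second entry $M$ moves to the old place of the first. The obstacle $y\bar tu$ can now reach the old place of the second.

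Both $\bar E$ and $M$ contain $aba$ and $abb$. Hence one obstacle can be placed whichever letter $g(u)$ is. Let $g(u)$ be the third letter of the old value of the other obstacle, which then stays within that value.
\end{proof}

\begin{proof}[Proof of Statement 2]
Choose $h$ with $h(y)=h(t)=ab$, $h(u)=h(f)=a$, $h(\xi)=Z$, and $h(T_i)=w_i$. Replace every filler of the first cell by $b$. In the second cell, replace the fillers to the left of the last entry $M$ of $R_3$ by $aa$, and the others by $a$. Let $w=h(P[\xi])$, and suppose $w=g(P[\xi'])$.

Outside the separators, the blocks of consecutive $b$'s in $w$ have length bounded by an absolute constant. Indeed, $R_1$ is a fixed list, and all other entries except $bbb$ have values that contain $a$ and avoid $bbb$. So, for large $N$, the word $\$$ occurs only twice, and the separators stay in place. In particular, $g(yf)=aba$ and $g(y)\in\{a,ab\}$.

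The value of the first cell contains $aa$ only twice. Thus its two entries $aa$ stay in place. Since fillers are non-empty,
\begin{equation}\label{eq:first}
g(ytu)\text{ is a factor of }ababa.
\end{equation}

The value of the second cell contains $bbb$ only once, so that entry stays in place. To its left, $M$ occurs exactly three times: as $h(M_0y)$ and as the two entries $M$. Here we use Lemma~\ref{lem:amp}(2) and the fact that neither $M$ nor $\#$ can overlap a factor $aa$.

Suppose the second entry $M$ does not stay in place. Then the two entries $M$ cover the first two occurrences, and $\beta$ is parsed within the old place of $\alpha$. There, $\#$ occurs only as an entry. The $\mu$ tests lie in disjoint stretches between occurrences of $\#$, and there are only $\mu-1$ copies of $W$. Hence one of these stretches is $aaZaa$. Allowing for the two adjacent fillers, $aZa$ contains an instance of a test, a contradiction. Therefore
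\begin{equation}\label{eq:second}
g(y\bar tu)\text{ is a factor of }abbaa.
\end{equation}

If $g(y)=a$, then (\ref{eq:first}) gives $g(t)\in\{b,ba,bab\}$, and $g(u)$ begins with $a$ if $g(t)=b$. So $g(y\bar tu)$ begins with $aba$ or $aab$, contradicting (\ref{eq:second}). Thus $g(y)=ab$. Now (\ref{eq:first}) gives $g(t)\in\{a,ab\}$, and (\ref{eq:second}) leaves only $g(t)=ab$.

Consequently, all entries of $R_2$ other than $\xi'$ have their old values. Its entry $aa$ and the adjacent separator are in place, and its old fillers have length one. Comparing lengths shows that $g(\xi')$ is a factor of $Z$. This factor fits $\xi'$, a contradiction.
\end{proof}

\subsection{The Equivalence Problem}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Membership is decidable, so equivalence is in $\Pi^0_1$. The halting problem for two-counter machines with initially empty counters is $\Sigma^0_1$-complete~\cite{Min}. We may assume that the machine takes at least two steps and empties its counters before halting.

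If the states are $0,\dots,Q-1$, encode state $i$ with counter values $c,d$ by $Q2^c3^d+i$. The successor relation $S$ on positive integers is then definable in Presburger arithmetic. The machine halts exactly if there is an $S$-path from the initial code $n_0$ to the final code $n_1\ne n_0$.

Presburger-definable sets are effectively finite unions of linear sets~\cite{GS}. Apply this to the pairs of positive integers outside $S$. Split each coefficient according to its residue modulo $4$ and to whether it is less than $4$. This expresses the complement of $S$ as a finite union of sets
\[
\Bigl\{(c,c')+\sum_i4k_i(d_i,d_i')\ \Bigm|\ \text{all }k_i\ge1\Bigr\},
\]
where $c,c'\ge1$ and $(d_i,d_i')\ne(0,0)$. For each of them, put into $F$ the test
\[
b\ b(ab)^{c}\prod_i(z_ib)^{4d_i}\ \ b(ab)^{c'}\prod_i(z_ib)^{4d_i'}\ b,
\]
where the $z_i$ are variables. Its instances with all $z_ib\in(ab)^+$ are exactly the words $b[n][n']b$ with $(n,n')$ in that set. These words are tame. Let $\Xi=\{\xi,\xi'\}$, where
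\[
\xi=x_1\,y\,x_2\ b[n_0]b\ x_3\ b[n_1]b
\]
and $\xi'$ has $\bar y$ in place of $y$. We can take $\xi^\circ=baba\,b[n_0][1][n_1]b$.

Suppose there is no path. In any plain instance of $\xi$ or $\xi'$, some two consecutive units $[n],[n']$ satisfy $(n,n')\notin S$. So no instance passes $F$, and Lemma~\ref{lem:main}(1) gives $L(P[\xi])=L(P[\xi'])$.

Conversely, let $n_0,m_1,\dots,m_l,n_1$ be a path without repetitions. Then $l\ge1$, and
\[
Z=baba\,b[n_0][m_1]\cdots[m_l][n_1]b
\]
is tame and fits $\xi$. The factor $b[n_0]b$ occurs once in $Z$ and is preceded only by $baba$. Hence no factor of $Z$ fits $\xi'$.

It remains to see that the plain word $aZa$ passes $F$. Let $v^4$ be a factor of it, with $v$ ending in $b$. If $vv$ contained $bb$, then $v^4$ would contain three copies of $bb$ at consecutive distances $|v|$. Some unit would then be repeated, which is not the case. So $vv$ alternates and $v\in(ab)^+$. Any instance of a test in $aZa$ would therefore be $b[n][n']b$ with $(n,n')\notin S$, and there is no such factor. Lemma~\ref{lem:main}(2) gives $L(P[\xi])\ne L(P[\xi'])$.

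Together with (\ref{eq:mirror}), this proves hardness for relational patterns. Finally, a computable bound on the words in characteristic sets would decide equivalence: it would suffice to compare the two languages up to that length.
\end{proof}

\subsection{The Number of Positive Examples}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
Let $m=2k-1$, $Q_+=[3][2][1][4]$, and $Q_-=[3][1][2][4]$. With $\lambda=b[3]ba$ and $\lambda'=ab[4]b$, we have
\[
bQ_+b=\lambda\,b\,ab\,b\,\lambda',\qquad bQ_-b=\lambda\,b\,ba\,b\,\lambda'.
\]
For $c\in\{+,-\}^m$ and $s\in\{+,-\}^k$, define
\begin{align*}
Z_c&=b[5][6]\,Q_{c_1}[7]\,Q_{c_2}[8]\cdots Q_{c_m}[m+6]\,[m+7]b,\\
\xi_s&=b[5]b\ x_0\prod_{i=1}^k\bigl(\lambda\,x_i'\,y_i\,x_i''\,\lambda'\,x_i\bigr)\ b[m+7]b,
\end{align*}
where $y_i=y$ if $s_i=+$, and $y_i=\bar y$ otherwise. Every $Z_c$ is tame. The $\xi_s$ form a data family, with $\xi^\circ=Z_{(+,\dots,+)}$.

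\emph{Claim.} $Z_c$ fits $\xi_s$ for all $s$ except the one with $s_i\ne c_{2i-1}$ for every $i$.

The words $\lambda$ and $\lambda'$ occur in $Z_c$ only at the ends of the $m$ slots $bQ_{c_j}b$. So the parts $\lambda x_i'y_ix_i''\lambda'$ must cover disjoint intervals of slots, in order. With $y=ab$, part $i$ can cover any two or more consecutive slots, and it can cover slot $j$ alone exactly if $c_j=s_i$. Place each part so that it ends as early as possible. This needs more than $2k-1$ slots exactly if every part uses two, that is, if $s_i\ne c_{2i-1}$ for all $i$. The claim follows.

For $5\le j\le m+6$, let $K_j$ consist of the factors of the words $Z_c$ that begin with $b[j]b$ and end with $b[j+1]b$. It has at most two elements, of equal length. Put into $F$ every plain word $v\sigma$, with $\sigma\in\Sigma$, such that for some $j$ the word $v$ begins with $b[j]b$ and is a proper prefix of a word of $K_j$, while $v\sigma$ is a prefix of no word of $K_j$. These tests have polynomial total length. They are tame, since in each of them the units before the last are distinct. Every $aZ_ca$ passes $F$.

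Suppose $Z$ passes $F$ and fits some $\xi_s$. Starting from its prefix $b[5]b$, the tests force $Z$ to follow some $Z_c$. It cannot stop early, because it ends in $b[m+7]b$. So $Z_c$ is a prefix of $Z$. By lengthening $x_k$, we see that $Z$ fits every pattern that $Z_c$ fits.

Write $L_s=L(P[\xi_s])$. By the claim and Lemma~\ref{lem:main}(1), a word that belongs to some $L_s$ is missing from at most one of these languages. They are also pairwise distinct. Given $s\ne s'$, choose $c$ whose exceptional vector is $s'$. A factor of $Z_c$ fitting $\xi_{s'}$ would have to be all of $Z_c$, so Lemma~\ref{lem:main}(2) applies. By (\ref{eq:mirror}), both properties carry over to the corresponding relational patterns.

We conclude with a counting argument familiar from non-clashing teaching~\cite{FKSSZ}. For each pair $\{s,s'\}$, one of the two positive characteristic sets contains a word missing from the other language. Each word of each set serves at most one pair. So the $2^k$ sets have total cardinality at least $\binom{2^k}{2}$.
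\end{proof}

\section{Conclusions}

Two equivalent non-erasing patterns can differ only in their signs. Over nine or more letters, a short test word for each variable reveals whether the signs matter, and the conjecture of Holte et al.\ holds. Over two letters the same question is undecidable, and the conjecture fails for both the length and the number of examples.

Alphabets with three to eight letters remain open. The cascade of Lemma~\ref{lem:amp} relies on a spare copy of the first letter of $y$, which a third letter allows one to avoid. On the other hand, we do not claim that nine is optimal in Lemma~\ref{lem:test}. Our binary construction also uses terminals, and we do not know whether equivalence is decidable without them.

\begin{thebibliography}{99}
\bibitem{Ang} D. Angluin. Finding patterns common to a set of strings. \emph{J. Comput. Syst. Sci.} 21:46--62, 1980.
\bibitem{BF} J. Bremer and D. D. Freydenberger. Inclusion problems for patterns with a bounded number of variables. \emph{Inf. Comput.} 220--221:15--43, 2012.
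\bibitem{FKSSZ} S. Fallat, D. Kirkpatrick, H. U. Simon, A. Soltani, and S. Zilles. On batch teaching without collusion. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{FR} D. D. Freydenberger and D. Reidenbach. Bad news on decision problems for patterns. \emph{Inf. Comput.} 208:83--96, 2010.
\bibitem{GZ} M. Geilke and S. Zilles. Learning relational patterns. In \emph{Proc. ALT}, 2011.
\bibitem{GS} S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16:285--296, 1966.
\bibitem{Hig} C. de la Higuera. Characteristic sets for polynomial grammatical inference. \emph{Mach. Learn.} 27:125--138, 1997.
\bibitem{HMZ} R. C. Holte, S. M. Mousawi, and S. Zilles. Distinguishing relational pattern languages with a small number of short strings. In \emph{Proc. ALT}, PMLR 167:498--514, 2022.
\bibitem{JNPWW} K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, and M. Wiedenh\"oft. An analysis of decision problems for relational pattern languages under various constraints. arXiv:2512.07476; see also arXiv:2610.07119.
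\bibitem{JSSY} T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. \emph{J. Comput. Syst. Sci.} 50:53--63, 1995.
\bibitem{Min} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{MZ} S. M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.
\bibitem{MZ2} S. M. Mousawi and S. Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.
\bibitem{NW} D. Nowotka and M. Wiedenh\"oft. The equivalence problem of E-pattern languages with length constraints is undecidable. In \emph{Proc. CPM}, LIPIcs 331, Article 4, 2025.
\bibitem{Rei} D. Reidenbach. A non-learnable class of E-pattern languages. \emph{Theor. Comput. Sci.} 350:91--102, 2006.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:test}}

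If $y^+$ or $y^-$ is clear, map $y$ to two distinct letters and all other variables to a third. Statement 1 follows from Lemma~\ref{lem:shrink}, and Statement 2 from the definition of reducibility.

Otherwise, fix a chain $r_0^+,r_1^+,\dots$ from $y^+$ and a chain $r_0^-,r_1^-,\dots$ from $y^-$, each ending in a jammed variable. When discussing one chain, we write it as $r_0,\dots,r_m$. It is of the \emph{first kind} if $r_m$ satisfies (J1) or (J2), and of the \emph{second kind} otherwise. In the latter case (J3) holds, and $m\ge1$ because $y$ has the same sign in all links of $r_0$.

We use the following observation, also for runs extended as in Lemma~\ref{lem:chain}.
\begin{quote}
$(*)$ If an occurrence of a variable other than $y$ ends a run of each chain, then the two runs arrive from opposite sides.
\end{quote}
Indeed, runs arriving from the same side would both start at the nearest occurrence of $y$ on that side. But $y^+$ and $y^-$ direct this occurrence differently.

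\medskip\noindent\emph{Claim 1.}
\begin{enumerate}
\item[(a)] There is a number $N$ such that $i+j=N$ whenever $r_i^+=r_j^-\ne y$.
\item[(b)] The last variable $t$ of a chain of the second kind is not on the other chain.
\item[(c)] Each target of such a $t$ lies on neither chain, or is the last variable of the other chain.
\end{enumerate}

\noindent\emph{Proof.} (a) If $r_i^+=r_j^-\ne y$, then by $(*)$ the only target of $r_i^+$ is $r_{j-1}^-$. So $r_{i+1}^+=r_{j-1}^-$ if the chain from $y^+$ continues. Apply this repeatedly, starting from the least such $i$.

(b) Suppose $t$ lies on the other chain, with predecessor $s$. By $(*)$, as the last variable of its own chain, $t$ points exactly at its inputs from $s$. By Lemma~\ref{lem:chain}, $s\ne y$, so $s$ is a relay in the other chain. Since (J2) fails for $t$, every occurrence of $s$ is such an input. Thus $s$ appears with both signs in its two links to $t$, and these links differ in both signs. The links of $t$ in its own chain are their reversals. So (J3) fails for $t$, a contradiction.

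(c) By Lemma~\ref{lem:chain}, the target is not on the chain of $t$. If it lies on the other chain and has a successor there, then by $(*)$ this successor is $t$, contradicting (b).\hfill$\Box$

\medskip
We now define $h=h_y$. Select three letters as \emph{colours} and identify them with the integers modulo $3$. If the last variable of a chain points at terminals, include one of these terminals among the colours. At least six other letters remain, and we use them as private letters.
\begin{itemize}
\item Give $y$ two private letters, say $h(y)=ab$.
\item In a chain of the first kind, give one private letter each to $r_{m-1}$ and $r_m$, insofar as their indices are positive. In a chain of the second kind, give $r_m$ two private letters.
\item Give every remaining $r_i^+$ the colour $i$, and every remaining $r_j^-$ the colour $N-j$.
\item Give all other variables a colour that differs from $h(r_{m-1})$ for each chain of the second kind.
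\end{itemize}
By Claim 1, these instructions are consistent. They can be carried out in polynomial time.

Let $q$ and $g$ be as in the lemma. By Lemma~\ref{lem:shrink}, $g$ maps some variable with two private letters to one of these letters. This variable cannot be a relay, by Lemma~\ref{lem:count}(2) with its inputs as partners. So it is $y$, which proves Statement 1.

Now assume the premises of Statement 2; we derive a contradiction. By symmetry, let $g(y)=a$, and consider the chain $r_0,\dots,r_m$ from $y^+$. If $m\ge1$, then $r_1,\dots,r_m$ are rarer than $y$. For a chain of the second kind, so are the targets of $r_m$. All these variables therefore have the same signs in $p$ and $q$. Put $\rho_0=b$ and $\rho_j=h(r_j)$ for $j\ge1$. For $j<m$, the word $\rho_j$ is a single letter. From now on, everything is read in the direction of pointing.

\medskip\noindent\emph{Claim 2.} For $0\le j\le m$, every occurrence of $r_j$ covers under $g$ exactly the letter immediately before its own copy of $\rho_j$ or $\bar\rho_j$.

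\medskip
Before proving the claim, we note a consequence of its validity for an index $j$. The position at which an occurrence of $r_j$ points must begin with the vacated copy. Suppose that $\rho_j$ is one private letter and that (J1) fails for $r_j$. Then the vacated copies are covered by variables, and all other copies of $\rho_j$ are needed for the terminals. Hence:
\begin{quote}
$(\dagger)$ Each occurrence of a variable covers as many copies of $\rho_j$ as it has inputs from $r_j$.
\end{quote}

\noindent\emph{Proof.} For $j=0$, use Lemma~\ref{lem:count}(1). Let $j\ge1$. By induction, each occurrence of $r_j$ begins at the copy of $\rho_{j-1}$ vacated by its input. Suppose $|g(r_j)|\ge2$. Since $r_j$ is a relay, $g(r_j)$ and its reversal both begin with $\rho_{j-1}$.

\emph{Case 1: $j<m$.} Both readings of $g(r_j)$ begin with $\rho_{j-1}\rho_j$, so both end with $\rho_j\rho_{j-1}$. Consider a full run $r_0,\dots,r_m$, and its value under $h$ from $\rho_0$ onwards. In this word, any three consecutive letters are distinct, private letters occur once, and adjacent colours increase by one. So it does not contain $\rho_j\rho_{j-1}$. Its last letter is private to $r_m$. Therefore the occurrence of $r_j$ in this run covers at least two letters beyond it.

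Let there be $\ell$ positions after the run and before the next occurrence of $y$, or before the end of the pattern. At most one of them has a value of length two under $h$, since such a position must end a full run from that next occurrence of $y$. That occurrence of $y$ releases at most one more letter. So at most $\ell+2$ letters are available beyond our run, and $r_j$ takes two of them. The rest cannot accommodate $r_m$ and the $\ell$ further positions.

\emph{Case 2: $j=m$, first kind.} The letter $\rho_{m-1}$ is private. By $(\dagger)$, it occurs only once in $g(r_m)$. But it is both the first and the last letter.

\emph{Case 3: $j=m$, second kind.} Write $\rho_m=cd$ and $\rho=\rho_{m-1}$. Then $g(r_m)$ begins with $\rho c$ and ends with $d\rho$, so it begins with $\rho cd$. Counting the private letter $d$ shows that it occurs only once in $g(r_m)$. Hence $g(r_m)=\rho cd\rho$. The final $\rho$ belongs to $h(s)$ for a target $s$ of $r_m$. By Claim 1(c), $h(s)$ consists of letters private to $s\ne r_{m-1}$, or is a colour different from $\rho$. This is a contradiction.\hfill$\Box$

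\medskip
Finally, apply Claim 2 to the jammed variable $r_m$. Each of its occurrences is followed by a vacated private letter, with which the next position must begin.

If (J1) holds, then for some occurrence this position does not exist, or is a terminal that is a colour, or is an occurrence of $r_m$, whose value is a different letter. Each of these is impossible.

If (J2) holds but (J1) does not, then $\rho_m$ is one private letter. By $(\dagger)$, two occurrences of the same target cover different numbers of copies of it, which is impossible.

Otherwise the chain is of the second kind, and $\rho_m=cd$. By (J3), some target, read with the same sign at two occurrences, begins with $c$ at one and with $d$ at the other. This contradiction completes the proof.\hfill$\Box$

\end{document}
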